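\documentclass[10pt,leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pf}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tY}{\widetilde{Y}}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title[Reflected BSVIEs and optimal continuity conditions]{Reflected backward stochastic Volterra integral equations: well-posedness without time regularity and optimal moduli for a continuous reflection}
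\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider scalar reflected backward stochastic Volterra integral equations in a Brownian filtration, with a Lipschitz driver, $L^p$ data for some $p\in(1,2]$, and a lower obstacle $L(t,s)$ that is continuous in $s$. Imposing the Skorohod condition on the accompanying two-parameter field, we prove existence and uniqueness for data that are only measurable in $t$. Suppose next that the free term and the driver have modulus of continuity $\rho$ in $t$, and that the obstacle has modulus $\lambda$. The first component of the solution is then continuous. The reflecting process is jointly continuous for all such data if and only if
\[
\liminf_{\delta\downarrow0}\rho(\delta)\log\frac1\delta=0
\qquad\text{and}\qquad
\int_{0}^{1/2}\sqrt{\frac{\lambda(\delta)}{\log(1/\delta)}}\,\frac{d\delta}{\delta}<\infty .
\]
Under these conditions we also describe all optimal rules of a time-inconsistent stopping problem started at a stopping time.
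\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A backward stochastic Volterra integral equation (BSVIE) is a backward equation whose coefficients depend on the time $t$ at which it is evaluated. Such equations describe recursive utilities and risk measures of agents whose preferences change with $t$. They go back to Lin \cite{lin}, and their general theory is due to Yong \cite{Yong1,Yong2}. Later work covers quadratic drivers (Wang, Sun and Yong \cite{wsy}, Fan, Wang and Yong \cite{fwy}), jumps and $L^p$ data (Popier \cite{P}), dependence on the diagonal of $Z$ (Hern\'andez and Possama\"i \cite{HePo}) and singular coefficients (Wang and Zheng \cite{WZ}).

Agram and Djehiche \cite{AD} introduced the Volterra counterpart of the reflected BSDEs of El Karoui {\it et al.} \cite{elkaroui}, namely
\[
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))\,ds+\int_t^TK(t,ds)-\int_t^TZ(t,s)\,dW(s),
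\]
where $K$ keeps $Y$ above an obstacle $L$. Their main result \cite[Theorem 4]{AD} asserts that there is a unique solution, that $Y$ is continuous, that $K$ is jointly continuous, and that $Y$ is the value of a stopping problem. The obstacle there does not depend on $t$. In addition to Lipschitz and square integrability conditions, it is assumed that
\begin{equation}\label{holder}
|f(t,s,y,z)-f(t',s,y,z)|\le c|t-t'|^{\alpha},\qquad \E|\xi(t)-\xi(t')|^{\beta}\le c|t-t'|^{\alpha\beta}
\end{equation}
for some $\alpha\le1/2$ and $\beta>1/\alpha$, so that Kolmogorov's criterion applies. Agram and Pucci \cite{AP} have since treated these equations numerically. For equations without reflection, continuity of $Y$ is known under a general modulus in $t$; see Wang, Yong and Zhou \cite{wyz}. We know of no work that goes below \eqref{holder} for the reflecting process.

Our aim is to find out how much regularity in $t$ each of these conclusions needs. We keep the Lipschitz condition, take data in $L^p$ with $1<p\le2$, and allow an obstacle $L(t,s)$ that is continuous in $s$. Obstacles of this kind appear as soon as a stopping reward is discounted non-exponentially. The answer, given in Theorems \ref{main} and \ref{sharp}, is as follows.
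\begin{itemize}
\item Existence, uniqueness and the stopping representation need only measurability in $t$.
\item Continuity of $Y$ holds as soon as the data have some modulus of continuity in $t$, in the sense of (H2) below.
\item If $(\xi,f)$ has modulus $\rho$ and $L$ has modulus $\lambda$, then $K$ is jointly continuous under the two conditions displayed in the abstract. If either condition fails, there are bounded data with these moduli for which $K$ has no jointly continuous version.
\end{itemize}
For a modulus equal to $(\log\frac1\delta)^{-1}(\log\log\frac1\delta)^{-\gamma}$ near zero, the threshold is therefore $\gamma>0$ for $(\xi,f)$ and $\gamma>2$ for $L$. When $L$ does not depend on $t$, the first condition even gives continuity of $K(t,\cdot)$ in total variation. Its expected modulus is $O(\rho(\delta)\log\frac1\delta)$, and the logarithm is needed even for Lipschitz data.

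The Skorohod condition we impose is the one used in the proofs of \cite{AD}. It is not the diagonal condition written in the definition of a solution in the arXiv version of that paper. Remark \ref{diag} shows that with the diagonal condition both uniqueness and the representation fail.

As in \cite{lin,Yong2,AD}, we view the equation as a family of backward equations indexed by $t$. The main work concerns $K$. To handle $(\xi,f)$, we enclose all the measures $K(t,ds)$, for $t$ in a short interval, between two measures whose difference has a small mass with exponential tails. This combines the bracketing idea of empirical process theory with the known ordering of the reflecting processes of reflected BSDEs (see Peng and Xu \cite{PX}). The ordering is lost when the obstacle moves. In that case we show that the truncated process $K\wedge R$ has locally sub-Gaussian increments, and we use Dudley's chaining \cite{dudley}. The second condition is the Dudley--Fernique condition for the modulus $\sqrt\lambda$; an entropy condition of the same type governs the joint continuity of local times of L\'evy processes (Barlow \cite{barlow}). Necessity follows from two explicit constructions, a multiscale betting scheme and a controlled branching process.

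Section \ref{F} contains the definition of a solution and the assumptions. Section \ref{EU} proves existence, uniqueness and continuity, and Section \ref{SH} proves that the two conditions are optimal. Section \ref{OS} deals with optimal stopping.

\subsection*{Notation and preliminaries}
Let $W$ be a $d$-dimensional Brownian motion on a complete probability space $(\Omega,\F,\Pf)$, with augmented natural filtration $(\F_u)_{0\le u\le T}$ and $\F=\F_T$. We write $\E_u=\E[\,\cdot\,|\F_u]$, $\cP$ for the progressive $\sigma$-field, $\B$ for the Borel $\sigma$-field of $[0,T]$, $\|\cdot\|_r$ for the norm of $L^r(\Pf)$, and $X^*=\sup_{u\le T}|X(u)|$. Martingales are taken in their continuous versions. We fix exponents $1<q<p\le2$ and use the following separable Banach spaces.
\begin{itemize}
\item $\cS^p$ consists of the continuous adapted real processes $X$ with $\|X^*\|_p<\infty$.
\item $\cH^p$ consists of the progressive $\R^d$-valued processes $z$ with $\|(\int_0^T|z(s)|^2ds)^{1/2}\|_p<\infty$.
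\end{itemize}
A field $X'$ is a \emph{version} of a field $X$ if $X(t,\cdot)$ and $X'(t,\cdot)$ are indistinguishable for each $t$. A \emph{modulus} is a continuous, concave, nondecreasing function $\mu$ on $[0,\infty)$ with $\mu(0)=0$; the zero function is allowed. Constants $C$ may change from line to line.

\section{Formulation of the problem}\label{F}

We look for a triple $(Y,Z,K)$ such that, for every $t\in[0,T]$, almost surely,
\begin{equation}\label{eq}
Y(t)=\xi(t)+\int_t^Tf(t,s,Y(s),Z(t,s))\,ds+\int_t^TK(t,ds)-\int_t^TZ(t,s)\,dW(s).
\end{equation}
Such a triple determines its \emph{accompanying field}
\[
\tY(t,u):=\xi(t)+\int_u^Tf(t,s,Y(s),Z(t,s))\,ds+\int_u^TK(t,ds)-\int_u^TZ(t,s)\,dW(s),\qquad t\le u\le T,
\]
and \eqref{eq} says that $Y(t)=\tY(t,t)$.

\begin{definition}\label{def}
A solution of the reflected BSVIE with data $(f,\xi,L)$ is a triple $(Y,Z,K)$ satisfying \eqref{eq} and the following conditions.
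\begin{itemize}
\item[(a)] $Y$ is progressive with $\int_0^T|Y(s)|ds\in L^p$, and $Z,K$ are $\B\otimes\cP$-measurable. For each $t$, $Z(t,\cdot)\in\cH^p$, $K(t,\cdot)\in\cS^p$ is nondecreasing, and both vanish on $[0,t]$.
\item[(b)] For each $t$, almost surely, $\tY(t,u)\ge L(t,u)$ for all $u\in[t,T]$. In particular $Y(t)\ge L(t,t)$.
\item[(c)] For each $t$, almost surely, $\int_t^T(\tY(t,s)-L(t,s))\,K(t,ds)=0$.
\end{itemize}
Uniqueness means that, for every $t$, the elements $Y(t)\in L^p$, $Z(t,\cdot)\in\cH^p$ and $K(t,\cdot)\in\cS^p$ are determined.
\end{definition}

\begin{remark}\label{diag}
Let $L(t,s)=L(s)$. Then (b) and (c) are the conditions (e) and (f) in the proof of \cite[Proposition 6]{AD}. In \cite[Definition 1]{AD} they are replaced by $Y\ge L$ and the diagonal condition
\begin{equation}\label{dg}
Y>L\text{ on }[\alpha,\beta]\quad\Longrightarrow\quad K(t,\alpha)=K(t,\beta)\text{ for all }t\in[\alpha,\beta].
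\end{equation}
An integral form of flatness is asked for in \cite[Remark 2]{AD}. The obvious candidate is
\begin{equation}\label{dg2}
\int_t^T(Y(s)-L(s))\,K(t,ds)=0,\qquad 0\le t\le T.
\end{equation}
Neither \eqref{dg} nor \eqref{dg2} can take the place of (c). To see this, let $T=1$, $\xi=0$ and $L=0$.

If $f=0$, then the zero triple and the triple
\[
Y(t)=(1-2t)^+,\qquad Z=0,\qquad K(t,u)=(1-2t)^+(2u-1)^+
\]
both satisfy \eqref{eq}, (a), (b), \eqref{dg} and \eqref{dg2}. So uniqueness fails.

If $f(t,s)=\frac12-(s-t)$, the value of the stopping problem is $Y(t)=\max_{u\in[t,1]}\int_t^uf(t,s)ds$. It is positive on $[0,1)$, and $Y(0)=1/8$. Since $\int_0^1f(0,s)ds=0$, equation \eqref{eq} forces $\E K(0,1)=1/8$. But each of \eqref{dg} and \eqref{dg2} forces $K(0,1)=0$, because $K(0,\cdot)$ is continuous. So the representation fails.
\end{remark}

\subsection{Assumptions on $(f,\xi,L)$}
The data are given for $(t,s)\in[0,T]^2$.
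\begin{itemize}
\item[(H1)] $\xi$ is $\B\otimes\F_T$-measurable, $f$ is $\B\otimes\cP\otimes\B(\R\times\R^d)$-measurable, and $L$ is $\B\otimes\cP$-measurable. For each $t$, $L(t,\cdot)$ is continuous and $L(t,T)\le\xi(t)$. For some $\kappa\ge0$,
\[
|f(t,s,y,z)-f(t,s,y',z')|\le\kappa(|y-y'|+|z-z'|),
\]
and
\[
M_0:=\sup_{t\le T}\Big\||\xi(t)|+\int_0^T|f(t,s,0,0)|\,ds+\sup_{s\le T}L^+(t,s)\Big\|_p<\infty.
\]
\item[(H2)] There are moduli $\rho,\lambda$ and, for each $\delta\in(0,T]$, random variables $\Theta_\delta,\Lambda_\delta\ge0$ and a progressive process $\varphi_\delta\ge0$ with
\[
\Big\|\Theta_\delta+\int_0^T\varphi_\delta(s)\,ds\Big\|_p\le\rho(\delta),\qquad\|\Lambda_\delta\|_p\le\lambda(\delta),
\]
such that for each pair $t,t'$ with $|t-t'|\le\delta$, almost surely, for all $(s,y,z)$,
\begin{gather*}
|\xi(t)-\xi(t')|\le\Theta_\delta,\qquad|L(t,s)-L(t',s)|\le\Lambda_\delta,\\
|f(t,s,y,z)-f(t',s,y,z)|\le\varphi_\delta(s)+\rho(\delta)(|y|+|z|).
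\end{gather*}
\end{itemize}
The conditions on the moduli are
\begin{align}
&\liminf_{\delta\downarrow0}\rho(\delta)\log(1/\delta)=0,\tag{C1}\label{C1}\\
&\int_0^{1/2}\sqrt{\frac{\lambda(\delta)}{\log(1/\delta)}}\,\frac{d\delta}\delta<\infty.\tag{C2}\label{C2}
\end{align}

\begin{remark}
(1) Assumption (H2) imposes no rate. For instance, if $\xi$ and $L$ are continuous and their supremum norms are in $L^p$, then by dominated convergence they satisfy (H2) for some moduli.

(2) The assumptions of \cite{AD} imply (H1), (H2), \eqref{C1} and \eqref{C2} with $p=2$. The first bound in \eqref{holder} is required there for $t,t'\le s$. It holds for all $t,t'$ once $f$ is replaced by $f(t\wedge s,s,y,z)$, which does not affect \eqref{eq}. By Kolmogorov's theorem \cite[Theorem I.2.1]{RY}, $\xi$ has a modification whose $\gamma$-H\"older constant is in $L^\beta\subset L^2$, for $0<\gamma<\alpha-1/\beta$. So we may take $\rho(\delta)=C\delta^\gamma$ and $\lambda=0$. Unlike \eqref{holder}, assumption (H2) also admits linear drivers $a(t,s)y+b(t,s)\cdot z$ whose coefficients depend on $t$.
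\end{remark}

\section{Existence, uniqueness and continuity of solutions}\label{EU}

We denote by $\TV_I$ the total variation on an interval $I$.

\begin{theorem}\label{main}
Assume {\rm(H1)}.
\begin{itemize}
\item[(i)] The reflected BSVIE has a unique solution $(Y,Z,K)$. It satisfies $\sup_t\|Y(t)\|_p<\infty$ and, for every $t$,
\begin{equation}\label{rep}
Y(t)=\esssup_{\tau}\E_t\Big[\int_t^\tau f(t,s,Y(s),Z(t,s))\,ds+L(t,\tau)\one_{\{\tau<T\}}+\xi(t)\one_{\{\tau=T\}}\Big],
\end{equation}
where $\tau$ ranges over the stopping times with values in $[t,T]$.
\item[(ii)] If {\rm(H2)} holds, then $\tY$ has a jointly continuous version with $\sup_{t\le u}|\tY(t,u)|\in L^p$. In particular $Y$ has a modification in $\cS^p$.
\item[(iii)] If {\rm(H2)}, \eqref{C1} and \eqref{C2} hold, then $K$ has a jointly continuous version.
\item[(iv)] If {\rm(H2)} and \eqref{C1} hold with $\lambda=0$, then this version satisfies, for $0<\delta\le T$,
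\begin{equation}\label{tv}
\E\Big[\sup_{|t-t'|\le\delta}\TV_{[t\vee t',T]}\big(K(t,\cdot)-K(t',\cdot)\big)\Big]\le C\rho(\delta)\log\frac{2T}\delta,
\end{equation}
where $C$ depends only on $p$, $T$ and upper bounds for $\kappa$, $\rho(T)$ and $M_0$.
\end{itemize}
\end{theorem}

We first study drivers that do not depend on $Y$, for which the equation is a family of separate reflected BSDEs. A fixed point argument then gives (i). The remaining assertions follow by comparing members of this family.

\subsection{Driver independent of $Y$}
Fix $\bar\kappa\ge0$. We call $(\eta,g,S)$ \emph{admissible} if $\eta$ is $\F_T$-measurable, $g(s,z)$ is progressive and $\bar\kappa$-Lipschitz in $z$, $S$ is continuous and adapted with $S(T)\le\eta$, and
\[
\Xi(\eta,g,S):=|\eta|+\int_0^T|g(s,0)|\,ds+(S^+)^*\in L^p.
\]
In this subsection constants depend only on $p,q,T,\bar\kappa$. We use the following results of Rozkosz and S{\l}omi\'nski \cite{RS}; see also \cite{elkaroui,HaPo}. By \cite[Theorem 4.4]{RS}, for admissible data there is a unique $(y,z,k)\in\cS^p\times\cH^p\times\cS^p$, with $k$ nondecreasing and $k(0)=0$, such that
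\begin{equation}\label{rbsde}
\begin{gathered}
y(u)=\eta+\int_u^Tg(s,z(s))\,ds+k(T)-k(u)-\int_u^Tz\,dW,\\
y\ge S,\qquad\int_0^T(y-S)\,dk=0.
\end{gathered}
\end{equation}
It is the limit in $\cS^p\times\cH^p\times\cS^p$ of $(y^n,z^n,k^n)$, where $(y^n,z^n)$ solves the BSDE with terminal value $\eta$ and penalized driver $g(s,z)+n(y-S(s))^-$, and $k^n=n\int_0^\cdot(y^n-S)^-ds$. Moreover, for $\gamma\in\{q,p\}$,
\begin{equation}\label{apriori}
\E_u\Big[\sup_{s\ge u}|y(s)|^\gamma+\Big(\int_u^T|z|^2ds\Big)^{\gamma/2}+(k(T)-k(u))^\gamma\Big]\le C\,\E_u\big[\Xi(\eta,g,S)^\gamma\big].
\end{equation}
This is \cite[Propositions 2.1 and 3.1]{RS}, applied on $[u,T]$ to the data multiplied by $\one_A$, $A\in\F_u$.

Let $\cQ$ be the set of probability measures $Q$ whose density is the stochastic exponential of $\int b\,dW$ at time $T$, with $b$ progressive and $|b|\le\bar\kappa$. Put $W^Q=W-\int b\,ds$. These exponentials and their inverses have bounded conditional moments of every order. Hence H\"older's inequality gives, for $X\ge0$, $r\ge1$ and $Q\in\cQ$,
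\begin{equation}\label{girs}
\E^Q_u[X]\le C\,(\E_u[X^q])^{1/q},\qquad\|X\|_r\le C\|X\|_{L^{2r}(Q)},
\end{equation}
with $C$ independent of $r$. In particular $\int z\,dW^Q$ is a $Q$-martingale when $z\in\cH^p$.

In the next three lemmas, $(y,z,k)$ and $(y',z',k')$ solve \eqref{rbsde} for admissible data $(\eta,g,S)$ and $(\eta',g',S')$, and $\bar y=y-y'$. Write $g(s,z(s))-g(s,z'(s))=b(s)\cdot(z(s)-z'(s))$ with $|b|\le\bar\kappa$, and let $Q\in\cQ$ correspond to $b$. Then
\begin{equation}\label{lin}
d\bar y=-(g-g')(s,z'(s))\,ds-d(k-k')+dM,\qquad M:=\int_0^\cdot(z-z')\,dW^Q.
\end{equation}

\begin{lemma}\label{stab}
For every $u$,
\[
|\bar y(u)|\le\E^Q_u\Big[|\eta-\eta'|+(S-S')^*+\int_u^T|g-g'|(s,z'(s))\,ds\Big].
\]
\end{lemma}

\begin{proof}
Let $\tau=\inf\{s\ge u:y(s)=S(s)\}\wedge T$. Then $k(\tau)=k(u)$ and $\bar y(\tau)\le|\eta-\eta'|+(S-S')^*$. Integrate \eqref{lin} over $[u,\tau]$, discard the term in $k'$, and apply $\E^Q_u$. This bounds $\bar y(u)$. The bound for $-\bar y(u)$ follows in the same way from the first time after $u$ at which $y'=S'$.
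\end{proof}

\begin{lemma}\label{order}
Suppose that $S=S'$, $\eta\ge\eta'$ and $g\ge g'$. Then $A:=k'-k$ is nondecreasing. If $m$ is a continuous adapted process such that
\[
\E^Q_u\Big[\eta-\eta'+\int_u^T(g-g')(s,z'(s))\,ds\Big]\le m(u),\qquad0\le u\le T,
\]
then $\|A(T)\one_{\{m^*\le\eps\}}\|_r\le Cr\eps$ for all $\eps>0$ and all integers $r\ge2$.
\end{lemma}

\begin{proof}
By the comparison theorem for BSDEs \cite[Corollary 3.3]{RS}, the penalized solutions satisfy $y^n\ge y'^n$. Hence $k'^n-k^n$ is nondecreasing. In the limit, $\bar y\ge0$ and $A$ is nondecreasing. Integrating \eqref{lin} over $[u,T]$ and using $\bar y(u)\ge0$, we get $\E^Q_u[A(T)-A(u)]\le m(u)$.

Let $\sigma=\inf\{u:m(u)>\eps\}\wedge T$ and $B=A(\cdot\wedge\sigma)$. Then
\[
\E^Q_u[B(T)-B(u)]\le m(u)\one_{\{u<\sigma\}}\le\eps.
\]
We now use the classical energy inequality \cite[Chapter VI]{DM}. For $j\ge2$, optional projection gives
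\[
\E^QB(T)^j=j(j-1)\,\E^Q\int_0^T(B(T)-B(u))B(u)^{j-2}dB(u)\le j\eps\,\E^QB(T)^{j-1}.
\]
Thus $\E^QB(T)^j\le j!\,\eps^j$, and $\|B(T)\|_{L^{2r}(Q)}\le2r\eps$. Since $B(T)=A(T)$ on $\{m^*\le\eps\}$, the claim follows from \eqref{girs}.
\end{proof}

For different obstacles we compare $k$ and $k'$ after truncation, by means of the pseudometric
\[
d_R(k,k'):=\sup_{u\le T}|k(u)\wedge R-k'(u)\wedge R|,\qquad R>0.
\]

\begin{lemma}\label{subg}
Suppose that $g=g'$. For all $\eps,R>0$ and $r\ge2$,
\[
\big\|d_R(k,k')\one_{\{\bar y^*\le\eps\}}\big\|_r\le C\sqrt{r\eps R}.
\]
\end{lemma}

\begin{proof}
The number $\bar y(0)$ is deterministic, so we may assume that $|\bar y(0)|\le\eps$. Let
\[
\sigma=\inf\{u:|\bar y(u)|>\eps\text{ or }k(u)\vee k'(u)\ge R\}\wedge T.
\]
On $[0,\sigma]$ we have $|\bar y|\le\eps$ and $k,k'\le R$. For every stopping time $\tau\le\sigma$, It\^o's formula and \eqref{lin} give
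\begin{align*}
\langle M\rangle_\tau&=\bar y(\tau)^2-\bar y(0)^2+2\int_0^\tau\bar y\,d(k-k')-2\int_0^\tau\bar y\,dM\\
&\le\eps^2+4\eps R+2\Big|\int_0^\tau\bar y\,dM\Big|.
\end{align*}
A continuous $Q$-local martingale $N$ with $N(0)=0$ satisfies
\begin{equation}\label{bdg}
\|N^*\|_{L^r(Q)}\le c\sqrt r\,\|\langle N\rangle_T^{1/2}\|_{L^r(Q)},\qquad r\ge2,
\end{equation}
with a universal constant $c$; see \cite{davis,BY}. Take $\tau=\sigma\wedge\inf\{u:\langle M\rangle_u\ge n\}$. The finite number $x=\|\langle M\rangle_\tau\|_{L^r(Q)}$ then satisfies $x\le\eps^2+4\eps R+2c\eps\sqrt{rx}$. Hence $x\le C(\eps R+r\eps^2)$. Letting $n\to\infty$ and using \eqref{bdg} again, we obtain
\[
\Big\|\sup_{u\le\sigma}|M(u)|\Big\|_{L^r(Q)}\le C(\sqrt{r\eps R}+r\eps).
\]

On $\{\bar y^*\le\eps\}$, either $\sigma=T$ or $k(\sigma)\vee k'(\sigma)=R$. In the second case, after time $\sigma$ one of $k\wedge R$, $k'\wedge R$ equals $R$ and the other is nondecreasing, so their distance does not increase. In both cases, by \eqref{lin},
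\[
d_R(k,k')\le\sup_{u\le\sigma}|k(u)-k'(u)|\le2\eps+\sup_{u\le\sigma}|M(u)|.
\]
Also $d_R\le R$, and $\min(R,r\eps)\le\sqrt{r\eps R}$. This proves the estimate in $L^r(Q)$. Applying it with $2r$ and using \eqref{girs} gives the estimate under $\Pf$.
\end{proof}

The next lemma removes the localization in Lemmas \ref{order} and \ref{subg}.

\begin{lemma}\label{max}
Let $\beta\in\{\frac12,1\}$ and $B>0$. Let $V,X_1,\dots,X_N$ be nonnegative random variables with $V\in L^p$ and $\|X_i\one_{\{V\le\eps\}}\|_r\le B(r\eps)^\beta$ for all $i$, all $\eps>0$ and all integers $r\ge2$. Then
\[
\E\max_{i\le N}X_i\le CB\big(\|V\|_p\log(2N)\big)^\beta.
\]
\end{lemma}

\begin{proof}
Choose an integer $r\ge2\vee\log N$ such that $p(1-1/r)\ge(1+p)/2$ and $r\le C\log(2N)$. With $X=\max_iX_i$,
\[
\|X\one_{\{V\le\eps\}}\|_r\le N^{1/r}B(r\eps)^\beta\le eB(r\eps)^\beta.
\]
Let $v>\|V\|_p$, $E_0=\{V\le v\}$ and $E_l=\{2^{l-1}v<V\le2^lv\}$ for $l\ge1$. Then $\Pf(E_l)\le4\cdot2^{-lp}$ for $l\ge0$. By H\"older's inequality,
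\[
\E X\le\sum_{l\ge0}eB(r2^lv)^\beta\,\Pf(E_l)^{1-1/r}\le4eB(rv)^\beta\sum_{l\ge0}2^{-l(p-1)/2}.
\]
Let $v\downarrow\|V\|_p$.
\end{proof}

\subsection{The general case. Proof of Theorem \ref{main}(i)}
Take $\bar\kappa=\kappa$. For a progressive process $U$ with $\int_0^T|U|ds\in L^p$, let $(y^U_t,z^U_t,k^U_t)$ be the solution of \eqref{rbsde} with the data
\begin{equation}\label{frozen}
\big(\xi(t),\ f(t,s,U(s),z),\ L(t,\cdot)\big).
\end{equation}
Measurability in a parameter is a classical matter (see \cite{SY}, and \cite{AP} for BSVIEs). We give the short argument needed here.

\begin{proposition}\label{meas}
Under {\rm(H1)}, the fields $y^U$, $z^U$ and $k^U$ can be chosen $\B\otimes\cP$-measurable.
\end{proposition}

\begin{proof}
Consider one of the separable spaces $\cS^p$, $\cH^p$, or the space of progressive processes $h$ with norm $\|\int_0^T|h|ds\|_p$. A $\B\otimes\cP$-measurable field with sections in this space defines a Borel function of $t$, because its distance to any fixed element is Borel by Tonelli's theorem. Likewise $t\mapsto\xi(t)\in L^p$ is Borel. Conversely, a Borel function of $t$ is represented by a $\B\otimes\cP$-measurable field. Indeed, approximate it within $2^{-n}$, uniformly in $t$, by Borel functions with countably many values, and take the pointwise limit of the corresponding fields where it exists.

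Now apply Picard iteration to a penalized equation. Each step substitutes the previous iterate into the driver, which preserves joint measurability, and then applies a bounded linear operator. So every iterate is a Borel function of $t$ with values in $\cS^p\times\cH^p$. The iterates converge for each $t$, by the usual contraction estimate on successive short intervals. Hence the penalized solutions are Borel in $t$, and so is their limit $(y^U_t,z^U_t,k^U_t)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Set $\Phi(U)(t)=y^U_t(t)$. This process is progressive by Proposition \ref{meas}, and \eqref{apriori} gives
\[
\sup_t\|\Phi(U)(t)\|_p\le C\Big(M_0+\Big\|\int_0^T|U|\,ds\Big\|_p\Big).
\]
So $\Phi$ takes values in the Banach space of progressive processes, modulo modification, with norm $\sup_te^{\nu t}\|U(t)\|_p$, where $\nu>0$. By Lemma \ref{stab}, \eqref{girs} and the inequalities of Jensen and Minkowski,
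\[
\|\Phi(U)(t)-\Phi(U')(t)\|_p\le C\int_t^T\|U(s)-U'(s)\|_p\,ds.
\]
For $\nu=2C$ the map $\Phi$ is therefore a contraction of this space. Its fixed point $Y$ satisfies $\sup_t\|Y(t)\|_p\le CM_0$. From now on we write $(y_t,z_t,k_t)=(y^Y_t,z^Y_t,k^Y_t)$. Then
\begin{equation}\label{sol}
Z(t,s)=z_t(s)\one_{\{s>t\}},\qquad K(t,u)=k_t(u\vee t)-k_t(t)
\end{equation}
completes $Y$ to a solution, and $\tY(t,u)=y_t(u)$.

Let $(Y',Z',K')$ be any solution. For each $t$, the triple $(\tY'(t,\cdot),Z'(t,\cdot),K'(t,\cdot))$ solves \eqref{rbsde} on $[t,T]$ with the data \eqref{frozen} for $U=Y'$. The proof of Lemma \ref{stab} uses only the interval $[u,T]$, so $\tY'(t,\cdot)=y^{Y'}_t$ on $[t,T]$. Thus $Y'=\Phi(Y')$, and hence $Y'=Y$. Uniqueness of the semimartingale decomposition of $y_t$ gives $Z'(t,\cdot)=Z(t,\cdot)$ and $K'(t,\cdot)=K(t,\cdot)$.

Finally, for a stopping time $\tau\ge t$, the difference between $Y(t)$ and the conditional expectation in \eqref{rep} is
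\[
\E_t\big[(\tY(t,\tau)-L(t,\tau))\one_{\{\tau<T\}}+K(t,\tau)\big].
\]
It is nonnegative by (b). By (c), it vanishes for $\tau=\inf\{u\ge t:\tY(t,u)=L(t,u)\}\wedge T$.
\end{proof}

\subsection{Continuity. Proof of Theorem \ref{main}(ii)--(iv)}
Assume (H1) and (H2), and take $\bar\kappa=\kappa+\rho(T)$. Constants may now also depend on $M_0$ and $\lambda(T)$. By \eqref{sol} it is enough to study $y_t$ and $k_t$ as functions of $t$ with values in $C([0,T])$.

\medskip\noindent{\bf Step 1. Enclosing equations.}
For $\delta\in(0,T]$ put
\[
e_\delta(s,z)=\varphi_\delta(s)+\rho(\delta)(|Y(s)|+|z|).
\]
For $a,t\in[0,T]$, let $k^{\delta,\pm}_{a,t}$ be the third component of the solution of \eqref{rbsde} with the admissible data
\begin{equation}\label{brackets}
\big((\xi(a)\pm\Theta_\delta)\vee L(t,T),\ \ f(a,s,Y(s),z)\pm e_\delta(s,z),\ \ L(t,\cdot)\big).
\end{equation}
If $|t-a|\le\delta$, these data enclose those of $(y_t,z_t,k_t)$, and the obstacle is the same. Lemma \ref{order} gives the inequalities between measures
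\begin{equation}\label{sandwich}
dk^{\delta,+}_{a,t}\le dk_t\le dk^{\delta,-}_{a,t},\qquad|t-a|\le\delta.
\end{equation}

Compare all data with those at $t=0$, using (H2) at scale $T$. We find one random variable $\Xi_\delta$, with $\|\Xi_\delta\|_p\le C$, which dominates $\Xi(\eta,g,S)$ for each of the triples \eqref{brackets} and each of the triples \eqref{frozen} with $U=Y$. Define the continuous adapted processes
\begin{align*}
m_\delta(u)&=C_0\Big(\E_u\Big[\Big(\Theta_\delta+\int_0^Te_\delta(s,0)\,ds+\rho(\delta)\Xi_\delta\Big)^q\Big]\Big)^{1/q},\\
n_\delta(u)&=C_0\big(\E_u[\Lambda_\delta^q]\big)^{1/q}.
\end{align*}
By \eqref{girs} and \eqref{apriori} with $\gamma=q$, the constant $C_0$ can be chosen so that
\begin{equation}\label{control}
2\,\E^Q_u\Big[\Theta_\delta+\int_u^Te_\delta(s,z(s))\,ds\Big]\le m_\delta(u),\qquad2\,\E^Q_u[\Lambda_\delta]\le n_\delta(u)
\end{equation}
for every $Q\in\cQ$ and for the second component $z$ of any of these solutions. Since $p>q$, Doob's inequality gives
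\begin{equation}\label{doob}
\|m_\delta^*\|_p\le C\rho(\delta),\qquad\|n_\delta^*\|_p\le C\lambda(\delta).
\end{equation}

\medskip\noindent{\bf Step 2. Proof of (ii).}
By Lemma \ref{stab} and \eqref{control},
\begin{equation}\label{ycont}
(y_t-y_{t'})^*\le m^*_\delta+n^*_\delta\quad\text{a.s.},\qquad|t-t'|\le\delta.
\end{equation}
The supremum of the left side over rational pairs with $|t-t'|\le\delta$ is monotone in $\delta$. By \eqref{doob} it tends to zero in $L^p$, hence almost surely. So $t\mapsto y_t$ is almost surely uniformly continuous on the rationals. Its continuous extension is a version of $y$, because \eqref{ycont} holds for every pair $t,t'$. The supremum of the extension is at most $y_0^*+m_T^*+n_T^*\in L^p$.

\medskip\noindent{\bf Step 3. Two maximal estimates.}
Put $A^\delta_a=k^{\delta,-}_{a,a}-k^{\delta,+}_{a,a}$. The two terminal values differ by at most $2\Theta_\delta$, and the two drivers differ by $2e_\delta$. By \eqref{control}, Lemma \ref{order} applies with $m=m_\delta$, which does not depend on $a$. So Lemma \ref{max} with $\beta=1$ gives, for any $N$ points $a$,
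\begin{equation}\label{maxA}
\E\max_aA^\delta_a(T)\le C\rho(\delta)\log(2N).
\end{equation}

Next let $|t-t'|\le\delta'\le T$. The equations defining $k^{\delta,\pm}_{a,t}$ and $k^{\delta,\pm}_{a,t'}$ have the same driver. Their terminal values and their obstacles differ by at most $\Lambda_{\delta'}$. By Lemma \ref{stab} and \eqref{control}, their first components differ by at most $n^*_{\delta'}$. Lemma \ref{subg} and Lemma \ref{max} with $\beta=\frac12$ give, for any $N$ such triples $(a,t,t')$,
\begin{equation}\label{maxd}
\E\max_{(a,t,t')}d_R\big(k^{\delta,\pm}_{a,t},k^{\delta,\pm}_{a,t'}\big)\le C\sqrt{R\,\lambda(\delta')\log(2N)}.
\end{equation}

These two quantities control the increments of $k$. If $|t-a|\le\delta$, then by \eqref{sandwich}
\[
k^{\delta,+}_{a,t}\wedge R-k^{\delta,-}_{a,a}\wedge R\ \le\ k_t\wedge R-k_a\wedge R\ \le\ k^{\delta,-}_{a,t}\wedge R-k^{\delta,+}_{a,a}\wedge R,
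\]
and therefore
\begin{equation}\label{split}
d_R(k_t,k_a)\le A^\delta_a(T)+\sum_\pm d_R\big(k^{\delta,\pm}_{a,t},k^{\delta,\pm}_{a,a}\big).
\end{equation}
Taking $N=1$ in \eqref{maxA} and \eqref{maxd}, we obtain in particular
\begin{equation}\label{inprob}
\E\,d_R(k_t,k_a)\le C\rho(\delta)+C\sqrt{R\lambda(\delta)},\qquad|t-a|\le\delta.
\end{equation}

\medskip\noindent{\bf Step 4. Proof of (iii).}
For $j\ge0$ let $\delta_j=T2^{-2^j}$ and $\D_j=\delta_j\mathbb Z\cap[0,T]$. These grids are nested, and we put $\D=\bigcup_j\D_j$. As $\delta$ runs through $[\delta_j,\delta_{j-1}]$, the number $\log_2(T/\delta)$ runs through $[2^{j-1},2^j]$. Since $\rho$ and $\lambda$ are nondecreasing, \eqref{C1} and \eqref{C2} imply
\begin{equation}\label{discrete}
\liminf_{j\to\infty}2^j\rho(\delta_j)=0,\qquad\sum_j\sqrt{2^j\lambda(\delta_j)}<\infty.
\end{equation}
Set
\[
O_j^R=\sup\{d_R(k_t,k_a):a\in\D_j,\ t\in\D,\ |t-a|\le\delta_j\}.
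\]
Given such $a$ and $t$, put $t_j=a$, and for $i>j$ let $t_i$ be the largest point of $\D_i$ not exceeding $t$. Then $|t_{i+1}-t_i|\le\delta_i$ for $i\ge j$, and $t_i=t$ for large $i$. By \eqref{split},
\[
d_R(k_t,k_a)\le A^{\delta_j}_a(T)+\sum_\pm\sum_{i\ge j}d_R\big(k^{\delta_j,\pm}_{a,t_i},k^{\delta_j,\pm}_{a,t_{i+1}}\big).
\]
The triple $(a,t_i,t_{i+1})$ lies in $\D_{i+1}^3$, and the logarithm of the cardinality of this set is at most $C2^i$. So \eqref{maxA} and \eqref{maxd} give
\begin{equation}\label{chain}
\E\,O^R_j\le C2^j\rho(\delta_j)+C\sqrt R\sum_{i\ge j}\sqrt{2^i\lambda(\delta_i)}.
\end{equation}

We first remove the truncation. On the event $\{\sup_{t\in\D}k_t(T)>R\}$ we have $R\le\max_{a\in\D_0}k_a(T)+O_0^R$. By \eqref{discrete} and \eqref{chain}, this event has probability at most $C(1+\sqrt R)/R$. Hence $\sup_{t\in\D}k_t(T)<\infty$ almost surely.

If $t\le t'\le t+\delta_j$, the largest point of $\D_j$ not exceeding $t'$ is within $\delta_j$ of both $t$ and $t'$. Therefore
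\[
\sup\{d_R(k_t,k_{t'}):t,t'\in\D,\ |t-t'|\le\delta_j\}\le2O_j^R.
\]
The left side decreases with $j$, and $\liminf_j\E\,O^R_j=0$ by \eqref{discrete} and \eqref{chain}. So, almost surely, the left side tends to zero for every integer $R$. Taking $R>\sup_{t\in\D}k_t(T)$, we see that $t\mapsto k_t\in C([0,T])$ is almost surely uniformly continuous on $\D$. By \eqref{inprob}, its continuous extension is a version of $k$.

\medskip\noindent{\bf Step 5. Proof of (iv).}
If $\lambda=0$, then $k^{\delta,\pm}_{a,t}=k^{\delta,\pm}_{a,a}$. Given $|t-t'|\le\delta$, choose $a\in\delta\mathbb Z\cap[0,T]$ within $\delta$ of both points. By \eqref{sandwich}, both $dk_t$ and $dk_{t'}$ lie between $dk^{\delta,+}_{a,a}$ and $dk^{\delta,-}_{a,a}$. Hence
\[
\TV_{[0,T]}(k_t-k_{t'})\le\max_{a\in\delta\mathbb Z\cap[0,T]}A^\delta_a(T).
\]
Almost surely this holds for all rational pairs with $|t-t'|\le\delta$. Total variation is lower semicontinuous under uniform convergence, so for the continuous version it holds for all such real pairs. Now \eqref{tv} follows from \eqref{maxA}.\qed

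\section{Optimality of the continuity conditions}\label{SH}

\begin{theorem}\label{sharp}
Let $\rho$ and $\lambda$ be moduli.
\begin{itemize}
\item[(i)] Suppose that \eqref{C1} fails. There are data with $L=0$, $f$ a negative constant, and $\xi\ge0$ bounded with $|\xi(t)-\xi(t')|\le\rho(|t-t'|)$, such that for every version of $K$ the function $K(\cdot,T)$ is almost surely not continuous on $[0,T]$.
\item[(ii)] Suppose that \eqref{C2} fails. There are data with $f=0$, $\xi=0$, and $L$ bounded, adapted and jointly continuous with $L(t,T)=0$ and $|L(t,s)-L(t',s)|\le\lambda(|t-t'|)$, such that for every version of $K$ the function $K(\cdot,T)$ is almost surely unbounded.
\item[(iii)] Let $\alpha\in(0,1]$. There is $c>0$ such that, for every small $\delta$, there are data with $L=0$, $f$ a constant in $[-1,0]$, $0\le\xi\le1$ and $|\xi(t)-\xi(t')|\le|t-t'|^\alpha$, for which the supremum in \eqref{tv} is almost surely at least $c\,\delta^\alpha\log(1/\delta)$.
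\end{itemize}
Consequently, $K$ has a jointly continuous version for all data satisfying {\rm(H1)} and {\rm(H2)} with the moduli $(\rho,\lambda)$ if and only if \eqref{C1} and \eqref{C2} hold.
\end{theorem}

The last assertion follows from (i), (ii) and Theorem \ref{main}(iii). The statements are invariant under Brownian scaling, after multiplying the data by a constant in (iii), so we take $T=2$. We use only the first coordinate of $W$. The \emph{sign} of an interval is the sign of the increment of this coordinate over it, with $\operatorname{sign}0=1$.

In the examples $f$ is constant, so each $t$ has its own equation \eqref{rbsde}. We construct countably many explicit solutions of such equations, indexed by finite words of signs. We then attach them to points $t\in(0,1)$, while all the randomness comes from the time interval $[1,2]$.

\subsection{From words to data}
For a finite word $w=(w_1,\dots,w_l)$ with letters $\pm1$, put
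\[
t_w=\frac12+\sum_{i\le l}w_i4^{-i}\in(0,1).
\]
If $w\ne w'$ and their longest common prefix has length $\ell$, then
\begin{equation}\label{sep}
\tfrac13\,4^{-\ell-1}\le|t_w-t_{w'}|\le4^{-\ell}.
\end{equation}
Let $0=G_0\le G_1\le\cdots$ be integers tending to infinity. Let $\cW$ be the set of words of length $G_n$ for some $n$ with $G_n<G_{n+1}$. This $n$ is determined by the word, and we call it the \emph{depth} of the word. We write $w|n$ for the prefix of $w$ of length $G_n$.

\begin{lemma}\label{embed}
Let $\mu$ be a modulus with $\mu(4^{-G_{n+1}})\ge c2^{-n}$ for all $n\ge0$, where $c>0$. For $n\ge0$ and $w\in\{\pm1\}^{G_n}$, let $X^n_w$ be a nonnegative continuous process on $[0,2]$. Suppose that $X^0_\emptyset$ is bounded and that
\begin{equation}\label{incr}
(X^{n+1}_w-X^n_{w|n})^*\le4\cdot2^{-n},\qquad w\in\{\pm1\}^{G_{n+1}}.
\end{equation}
Write $X_w=X^n_w$ for $w\in\cW$ of depth $n$, and let $a=c/48$. Then
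\[
X(t,u):=\sup_{w\in\cW}\big(aX_w(u)-\mu(|t-t_w|)\big)^+
\]
is bounded and jointly continuous, $|X(t,u)-X(t',u)|\le\mu(|t-t'|)$, and $X(t_w,\cdot)=aX_w$ for all $w\in\cW$.
\end{lemma}

\begin{proof}
This is McShane's extension formula \cite{mcshane}. The bound in $t$ holds because $\mu$ is nondecreasing and subadditive. By \eqref{incr}, a process $X_w$ of depth at least $m$ is within $8\cdot2^{-m}$ of $X^m_{w|m}$. So the paths of the $X_w$ are uniformly bounded and form a totally bounded subset of $C([0,2])$. They are therefore equicontinuous, and $X$ is jointly continuous.

Let $w\ne w'$ in $\cW$ have a longest common prefix of length $\ell$, and define $m$ by $G_m\le\ell<G_{m+1}$. Both words have depth at least $m$, and $w|m=w'|m$. By concavity of $\mu$ and \eqref{sep},
\[
a(X_w-X_{w'})^*\le16a2^{-m}=\tfrac c3\,2^{-m}\le\tfrac13\,\mu(4^{-G_{m+1}})\le\mu(|t_w-t_{w'}|).
\]
Hence the supremum defining $X(t_w,u)$ is attained at $w$.
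\end{proof}

The lemma also applies to random variables, regarded as processes constant in $u$.

\subsection{The free term. Proof of Theorem \ref{sharp}(i) and (iii)}
For $g=-1$ and $S=0$, equation \eqref{rbsde} reads $dy=du-dk+z\,dW$. One can think of $y$ as the wealth of a gambler who receives income at unit rate, makes fair bets, and may refuse the income when his wealth is zero. Then $k$ is the refused income. We construct gamblers whose final wealths are close although they refuse very different amounts.

\medskip\noindent{\bf The solutions.}
For $j\ge0$ and $1\le i\le2^j$, let $I_{j,i}=(1+(i-1)2^{-j},1+i2^{-j}]$, and let $c_{j,i}$ be the sign of $I_{j,i}$. Take $G_n=2+4+\dots+2^n$. We read a word $w$ of length $G_n$ as a list of guesses $w_{j,i}$ for the signs $c_{j,i}$, $1\le j\le n$, listed level by level. Define stopping times $2=\sigma_0\ge\sigma_1\ge\dots\ge\sigma_n>1$ by
\[
\sigma_j=\min\big(\{2\}\cup\{1+i2^{-l}:1\le l\le j,\ 1\le i\le 2^l,\ w_{l,i}\ne c_{l,i}\}\big).
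\]
Thus $\sigma_j$ is the time at which a guess of level at most $j$ first turns out to be wrong. It depends on $w$ only through $w|j$. For $0\le j<n$ put
\[
B_{j,i}(u)=\int_0^u\one_{I_{j,i}}(s)\one_{\{\sigma_{j+1}<s\le\sigma_j\}}ds,\qquad
N_{j,i}(u)=\begin{cases}-w_{j,i+1}\E_u[c_{j,i+1}],&i<2^j,\\0,&i=2^j,\end{cases}
\]
and
\[
y^n_w(u)=\sum_{j=0}^{n-1}\sum_{i=1}^{2^j}B_{j,i}(u)\big(1+N_{j,i}(u)\big).
\]
In words, the income $B_{j,i}$ is staked on the next guess of level $j$ being wrong.

The martingale $N_{j,i}$ takes values in $[-1,1]$ and vanishes up to time $1+i2^{-j}$. After that time the adapted process $B_{j,i}$ is constant. So $B_{j,i}N_{j,i}$ is a bounded martingale. Also $\sum_{j,i}B_{j,i}(u)=u-u\wedge\sigma_n$. Hence $y^n_w(u)-u+u\wedge\sigma_n$ is a bounded martingale. Moreover $y^n_w\ge0$, and $y^n_w=0$ on $[0,\sigma_n]$. By martingale representation, $y^n_w$ is the first component of the solution of \eqref{rbsde} with data $(X^n_w,-1,0)$, where $X^n_w:=y^n_w(2)$. The third component is
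\begin{equation}\label{ksigma}
k(u)=u\wedge\sigma_n(w).
\end{equation}

\medskip\noindent{\bf The terminal values.}
We have $X^0_\emptyset=0$ and, for $w$ of length $G_{n+1}$,
\[
X^{n+1}_w-X^n_{w|n}=\sum_{i=1}^{2^n}B_{n,i}(2)\big(1+N_{n,i}(2)\big).
\]
Each term lies in $[0,2\cdot2^{-n}]$. Let $i_0$ be the first index with $1+N_{n,i_0}(2)\ne0$. If $i_0<2^n$, then $w_{n,i_0+1}\ne c_{n,i_0+1}$. In that case $\sigma_n\le1+(i_0+1)2^{-n}$, so $B_{n,i}=0$ for $i>i_0+1$. Thus at most two terms are nonzero, and
\begin{equation}\label{pay}
0\le X^{n+1}_w-X^n_{w|n}\le4\cdot2^{-n}.
\end{equation}

For a word $w$ of length $G_n$, $n\ge1$, let $\hat w$ be obtained by changing the sign of $w_{n,1}$. For every $\omega$ there is a word $w$ of length $G_n$ all of whose guesses are correct. For this word,
\begin{equation}\label{gap}
\sigma_n(w)=2,\qquad\sigma_n(\hat w)=1+2^{-n}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{sharp}(i)]
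Since \eqref{C1} fails, there is $c'>0$ with $\rho(\delta)\ge c'/\log(1/\delta)$ for $\delta\le1/2$. As $2\le G_{n+1}\le2^{n+2}$, we get $\rho(4^{-G_{n+1}})\ge c2^{-n}$ for some $c>0$. By \eqref{pay}, Lemma \ref{embed} applies with $\mu=\rho$. Let $\xi$ be the field it provides, and take $f=-a$ and $L=0$.

By uniqueness and \eqref{ksigma}, any version of $K$ satisfies, almost surely,
\[
K(t_w,2)=a(\sigma_n(w)-t_w)\qquad\text{for all $n$ and all words $w$ of length $G_n$}.
\]
Fix such an $\omega$. For each $n\ge1$, the two words in \eqref{gap} satisfy $|t_w-t_{\hat w}|\le4^{-G_{n-1}}$ and
\[
K(t_w,2)-K(t_{\hat w},2)\ge a\big(1-2^{-n}-4^{-G_{n-1}}\big).
\]
So $K(\cdot,2)$ is not uniformly continuous on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}(iii)]
For small $\delta$, let $n$ be the largest integer with $2^{G_n}\le\delta^{-1/2}/2$. Then $2^n$ is comparable to $\log(1/\delta)$. Put $a=2^n\delta^\alpha/8$, so that $8a\le\delta^{\alpha/2}$ when $\delta$ is small. Enumerate the words of length $G_n$. If $w$ is the $i$-th word, put $s_w=2(i-1)\sqrt\delta$ and
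\[
\xi(s_w)=aX^n_w,\qquad\xi(s_w+\delta)=aX^n_{\hat w}.
\]
All these points lie in $[0,1)$. By \eqref{pay}, the two values in a pair differ by at most $8a2^{-n}=\delta^\alpha$. All values lie in $[0,8a]\subset[0,\delta^{\alpha/2}]$, and points from different pairs are at least $\sqrt\delta$ apart. So $\xi$ is $\alpha$-H\"older with constant $1$ on this finite set. The formula of Lemma \ref{embed} extends it to $[0,2]$ with the same constant and the same bounds.

Take $f=-a$ and $L=0$. By \eqref{ksigma} and \eqref{gap}, almost surely there is a word $w$ with
\[
\TV_{[1,2]}\big(K(s_w,\cdot)-K(s_w+\delta,\cdot)\big)=a(1-2^{-n})\ge2^n\delta^\alpha/16.\qedhere
\]
\end{proof}

\subsection{The obstacle. Proof of Theorem \ref{sharp}(ii)}
Here each obstacle is the potential of an increasing process, which is then the reflecting process. The increasing processes come from a branching process whose offspring numbers are steered by a word.

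\medskip\noindent{\bf Step 1. The lengths of the words.}
Since \eqref{C2} fails, $\lambda$ is positive on $(0,\infty)$. For $n\ge0$ let $\Gamma_n$ be the largest integer $l\ge0$ with $\lambda(4^{-l})\ge\lambda(1)2^{-n}$, and put $\Gamma_{-1}=0$. The substitution $\delta=4^{-x^2}$ shows that $\int_0^\infty\lambda(4^{-x^2})^{1/2}dx=\infty$. For $n\ge1$, the set of $x\ge0$ with $\lambda(1)2^{-n}\le\lambda(4^{-x^2})\le\lambda(1)2^{1-n}$ is contained in $[0,\sqrt{\Gamma_n+1}]$. These sets cover $[0,\infty)$, so $\sum_n\sqrt{2^{-n}\Gamma_n}=\infty$.

Since $\sqrt{\Gamma_n}\le\sum_{j\le n}\sqrt{\Gamma_j-\Gamma_{j-1}}$, the series $\sum_j\sqrt{2^{-j}(\Gamma_j-\Gamma_{j-1})}$ also diverges. Put
\[
H_j=\min(2^j,\Gamma_j-\Gamma_{j-1}),\qquad G_n=H_0+\dots+H_{n-1}.
\]
Truncating the terms of a divergent nonnegative series at $1$ preserves divergence, and $G_{n+1}\le\Gamma_n$. Hence
\begin{equation}\label{H}
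\sum_j\sqrt{2^{-j}H_j}=\infty,\qquad\lambda(4^{-G_{n+1}})\ge\lambda(1)2^{-n}.
\end{equation}
In particular $G_n\to\infty$. We read a word of length $G_n$ as a list of signs $w_{j,h}$, with $0\le j<n$ and $1\le h\le H_j$, listed level by level. When $H_j\ge1$ we put $\ell_j=\lfloor2^j/H_j\rfloor$.

\medskip\noindent{\bf Step 2. The branching process.}
Consider the rooted tree in which each vertex has four ordered children. We attach an interval $J_v$ to each vertex $v$, starting with $[1,2]$ at the root. Cut $J_v$ into five equal intervals. Let $c_v$ be the sign of the first one, and attach the other four, in order, to the children of $v$. The $c_v$ come from intervals with disjoint interiors, so they are independent and symmetric.

Given a word $w$ of length $G_n$, we define random sets $\cA_0,\dots,\cA_n$ of \emph{living} vertices of generations $0,\dots,n$. The root is living. Given $\cA_j$, rank its elements in the time order of their intervals. Put $x_v=w_{j,h}$ if $v\in\cA_j$ has rank in $((h-1)\ell_j,h\ell_j]$ for some $h\in\{1,\dots,H_j\}$; these vertices form the $h$-th \emph{group}. Put $x_v=0$ for all other vertices of generation $j$. The set $\cA_{j+1}$ consists of the first $2+2x_vc_v$ children of each $v\in\cA_j$.

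By induction, if $v$ has generation $j$, then $\one_{\{v\in\cA_j\}}$ and $x_v$ are $\F_{\min J_v}$-measurable, and they depend only on signs of generations less than $j$. Hence
\[
A^n_w(u)=2^{-n}\sum_{v\in\cA_n}\frac{|J_v\cap[0,u]|}{|J_v|}
\]
is bounded, continuous, adapted and nondecreasing. Let
\[
X^n_w(u)=\E_u[A^n_w(2)-A^n_w(u)].
\]
Then $X^n_w\ge0$, $X^n_w(2)=0$, and $X^n_w+A^n_w$ is a bounded martingale. So the solution of \eqref{rbsde} with data $(0,0,X^n_w)$ has $y=X^n_w$ and $k=A^n_w$.

\medskip\noindent{\bf Step 3. The obstacle.}
Let $w$ have length $G_{n+1}$. The measures $dA^n_{w|n}$ and $dA^{n+1}_w$ are carried by the intervals $J_v$ of generation $n$. They give $J_v$ the masses
\[
2^{-n}\one_{\{v\in\cA_n\}}\qquad\text{and}\qquad2^{-n}(1+x_vc_v)\one_{\{v\in\cA_n\}}
\]
respectively. If $\min J_v\ge u$, these masses have the same conditional expectation given $\F_u$, since $c_v$ is centred and independent of $\F_{\min J_v}$. Intervals with $\max J_v\le u$ contribute to neither potential at time $u$. At most one interval contains $u$ in its interior, and both of its masses lie in $[0,2^{1-n}]$. Therefore $(X^{n+1}_w-X^n_{w|n})^*\le2^{1-n}$.

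By \eqref{H}, Lemma \ref{embed} applies with $\mu=\lambda$. Let $L$ be the field it provides. It is adapted, and $L(t,2)=0$. Take $f=0$ and $\xi=0$. By uniqueness, and since $t_w<1$, any version of $K$ satisfies, almost surely,
\begin{equation}\label{mass}
K(t_w,2)=a\,2^{-n}\#\cA_n(w)\qquad\text{for all $w\in\cW$, where $n$ is the depth of $w$.}
\end{equation}

\medskip\noindent{\bf Step 4. Unboundedness.}
We now choose the letters depending on $\omega$, one level at a time. Suppose that the levels below $j$ have been chosen as functions of the signs of generations less than $j$, and that $\#\cA_j\ge2^j$. Then each of the $H_j$ groups has exactly $\ell_j$ elements. Let $S_{j,h}$ be the sum of the $c_v$ over the $h$-th group, and choose $w_{j,h}=\operatorname{sign}S_{j,h}$. Then
\[
2^{-j-1}\#\cA_{j+1}=2^{-j}\#\cA_j+\zeta_j,\qquad\zeta_j:=2^{-j}\sum_{h=1}^{H_j}|S_{j,h}|\ge0,
\]
so the induction continues.

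Suppose that $H_j\ge1$. Conditionally on the signs of the earlier generations, the $S_{j,h}$ are independent sums of $\ell_j$ independent symmetric signs. From $\E S_{j,h}^2=\ell_j$, $\E S_{j,h}^4\le3\ell_j^2$ and H\"older's inequality we get $\E|S_{j,h}|\ge\sqrt{\ell_j/3}$. Since $2^{j-1}\le H_j\ell_j\le2^j$,
\[
\E\zeta_j\ge\sqrt{2^{-j}H_j/6},\qquad\operatorname{Var}\zeta_j\le4^{-j}H_j\ell_j\le2^{-j}.
\]
If $H_j=0$, then $\zeta_j=0$. It follows that $\sum_j\E|\zeta_j-\E\zeta_j|<\infty$, while $\sum_j\E\zeta_j=\infty$ by \eqref{H}. So $2^{-n}\#\cA_n=1+\sum_{j<n}\zeta_j\to\infty$ almost surely. There are infinitely many $n$ with $G_n<G_{n+1}$, and \eqref{mass} holds for all words at once. Hence $\sup_{w\in\cW}K(t_w,2)=\infty$ almost surely.\qed

\section{Application to time-inconsistent optimal stopping problems}\label{OS}

Let $f=f(t,s)$ be independent of $(y,z)$, and put $F(t,u)=\int_t^uf(t,s)ds$. An agent who commits at a stopping time $\theta$ to a stopping rule $\tau\in[\theta,T]$ values it, according to her preferences at time $\theta$, at
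\[
J(\theta,\tau)=\E\big[F(\theta,\tau)+L(\theta,\tau)\one_{\{\tau<T\}}+\xi(\theta)\one_{\{\tau=T\}}\,\big|\,\F_\theta\big].
\]
The case of a deterministic $\theta$ and an obstacle independent of $t$ is treated in \cite[Section 4]{AD}. Joint continuity allows us to substitute a stopping time for $t$.

\begin{proposition}\label{stop}
Assume {\rm(H1)}, {\rm(H2)}, \eqref{C1} and \eqref{C2}, and suppose that $\xi$, $F$ and $L$ are jointly continuous. Take the continuous versions of $\tY$ and $K$, and $Y(t)=\tY(t,t)$. Then, for every stopping time $\theta\le T$,
\[
Y(\theta)=\esssup_{\theta\le\tau\le T}J(\theta,\tau).
\]
A stopping time $\tau$ is optimal if and only if, almost surely, $K(\theta,\tau)=0$ and $\tY(\theta,\tau)=L(\theta,\tau)$ on $\{\tau<T\}$. The smallest and the largest optimal times are
\[
\tau_*=\inf\{u\ge\theta:\tY(\theta,u)=L(\theta,u)\}\wedge T,\qquad\tau^*=\inf\{u\ge\theta:K(\theta,u)>0\}\wedge T.
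\]
\end{proposition}

\begin{proof}
Outside one null set, (b), (c) and $\tY(t,T)=\xi(t)$ hold for all rational $t$, and hence for all $t$ by continuity. For (c), note that when $t_n\to t$ the measures $K(t_n,ds)$ converge weakly and the integrands $y_{t_n}-L(t_n,\cdot)$ converge uniformly.

Put $R=\tY+F+K$. For each $t$, $R(t,\cdot)$ is a martingale on $[t,T]$ starting at $Y(t)$. Let $\theta_n\downarrow\theta$ be stopping times with finitely many values in $[0,T]$, and let $\tau\in[\theta,T]$. Optional sampling on each event $\{\theta_n=t\}$ gives
\[
Y(\theta_n)=\E[R(\theta_n,\tau\vee\theta_n)\,|\,\F_{\theta_n}].
\]
The suprema of $|\tY|$ and $|F|$ are in $L^p$, by Theorem \ref{main}(ii) and (H2). Applying \eqref{apriori} with $\gamma=p$ on each event $\{\theta_n=t\}$ gives $\E K(\theta_n,T)^p\le C\,\E\,\Xi_T^p$. So the variables $Y(\theta_n)$ and $R(\theta_n,\tau\vee\theta_n)$ are uniformly integrable. Conditioning on $\F_\theta$ and letting $n\to\infty$, we get $Y(\theta)=\E[R(\theta,\tau)|\F_\theta]$. Therefore
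\[
Y(\theta)-J(\theta,\tau)=\E\big[(\tY(\theta,\tau)-L(\theta,\tau))\one_{\{\tau<T\}}+K(\theta,\tau)\,\big|\,\F_\theta\big].
\]
Both terms on the right are nonnegative. By (c), the support of $K(\theta,ds)$ lies in the closed set $\{u\ge\theta:\tY(\theta,u)=L(\theta,u)\}$. So both terms vanish at $\tau_*$ and at $\tau^*$. Conversely, if both vanish at $\tau$, then $\tau_*\le\tau\le\tau^*$.
\end{proof}

\begin{remark}
Let $\chi$ be a continuous discount function, $G\in\cS^p$, and $h$ a progressive process with $\int_0^T|h|ds\in L^p$. The data
\[
f(t,s)=\chi(|s-t|)h(s),\qquad L(t,s)=\chi(|s-t|)G(s),\qquad\xi(t)=\chi(T-t)G(T)
\]
satisfy (H1) and (H2), with $\rho=\lambda$ a multiple of a modulus of continuity of $\chi$. So the value process is continuous for every continuous $\chi$. Proposition \ref{stop} applies, for example, to the hyperbolic discount $\chi(x)=1/(1+cx)$ with $c>0$. These problems lie outside the setting of \cite{AD}, since the stopping reward depends on $t$.
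\end{remark}

\end{document}
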